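# Conditional Maximum Mean Discrepancy Tests with a Vanishing Ridge: Power Reverses below Level One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional maximum mean discrepancy (CMMD) compares conditional distributions at a smoothing level $s\ge 0$, and its estimators involve a ridge parameter $\lambda$. Both parameters damp small eigenvalues, so we ask whether the level can replace the ridge. We answer this for the doubly robust permutation test with balanced samples and a common covariate distribution. Above level one, the test is consistent however small the ridge is. Below level one, for Matérn kernels of smoothness $\nu$ on $[0,1]^d$, the test reverses at the ridge that is optimal for regression. As $\lambda$ crosses this threshold, the limiting power falls from one to zero against every alternative with finite CMMD. At level one, the test is consistent for all ridge sequences if and only if $d\ge2$ or $\nu\le 1/2$. In those cases the norm of the kernel interpolant gives a consistent test, although interpolation is inconsistent for regression. Finally, one level slightly above one, used with no ridge, attains the minimax separation rate up to a logarithm over all Sobolev classes of order above $d/4$.

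*Keywords:* Conditional Two-Sample Testing; Kernel Interpolation; Permutation Tests; Random Gram Matrices.

## 1 Introduction

Deciding whether two conditional distributions $P_{Y|X}$ and $Q_{Z|X}$ agree is a basic task in the analysis of randomized experiments and the validation of predictive models. Moskvichev, Chau and Sejdinovic (2026) organized the kernel methods for this task into one family,
$$\mathrm{CMMD}_s^2=\mathrm{Tr}(\Delta^*\Delta\, C_{XX}^s),\qquad s\ge0 .$$
Here $\Delta$ is the difference of the conditional mean operators and $C_{XX}$ is the covariance operator of the covariate. They estimate $\Delta$ by kernel ridge regression and calibrate the resulting statistic by resampling the group labels.

This test has two smoothing parameters, the level $s$ and the ridge $\lambda$. Its Type I error is controlled for any values of the two. Convergence of the statistic was established when $N\lambda^3\to\infty$, where $N$ is the sample size. A test, however, only needs its statistic to exceed the resampled copies, and this can happen even when the estimator diverges. It is therefore natural to ask *at which levels the test needs a ridge at all*.

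The main contribution of this paper is to show that the answer changes at $s=1$. Higher levels need no ridge. At lower levels a small ridge makes the observed statistic *smaller* than all its resampled copies, so the p-value equals one with probability tending to one. This happens, for example, at level 0 with $\lambda=1/N$, for every Matérn kernel in every dimension. At level one, the answer is decided by tight clusters of covariates, and we give a necessary and sufficient condition. A second contribution is that a suitable level gives nearly optimal separation rates with no ridge, sample splitting or aggregation.

Section 2 gives the background and related work. Section 3 identifies the two terms that determine power. Section 4 states the results and their limitations. All proofs are in the appendices.

## 2 Background

### 2.1 Problem Setup

We observe $n$ independent pairs from each of $P_{Y|X}\otimes R_X$ and $Q_{Z|X}\otimes R_X$. List the $N=2n$ pooled observations in random order as $(X_i,W_i,\varepsilon_i)$, where $W_i$ is the outcome, $\varepsilon_i=1$ marks the first sample and $\varepsilon_i=-1$ the second. The covariates $\mathbf X=(X_i)$ are then i.i.d. from $R_X$. The vector $\varepsilon$ is independent of $\mathbf X$ and uniform over sign vectors with sum zero.

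Let $k$ and $\ell$ be kernels on covariates and outcomes, with reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_k$ and $\mathcal H_\ell$. Write
$$f(x)=\mu_{Y|x}-\mu_{Z|x}\in\mathcal H_\ell$$
for the difference of the conditional mean embeddings. An *alternative* is a pair of conditional distributions with $f\ne0$ in $L^2(R_X;\mathcal H_\ell)$. If $T$ is the integral operator of $k$ on this space, then
$$\mathrm{CMMD}_s^2=\langle f,T^{s-1}f\rangle .$$
This agrees with the trace formula when $\Delta$ is Hilbert–Schmidt, and we use it as the definition in general. For $s<1$ the value may be infinite.

### 2.2 The Doubly Robust Test

In this design the propensity equals $1/2$. Let $\bar\mu(x)$ be the average of the two outcome models. The pseudo-outcomes of Moskvichev et al. (2026, Section 4.2) become
$$\xi_i=2\varepsilon_i\{\ell(\cdot,W_i)-\bar\mu(X_i)\},\qquad \mathbb E[\xi_i\mid \mathbf X]=f(X_i)=:f_i .$$
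Let $K$ be the Gram matrix of the covariates and put $\hat T=K/N$. Their doubly robust estimator of $\mathrm{CMMD}_s^2$ is
$$S=\frac1N\sum_{i,j}[A_{s,\lambda}]_{ij}\langle\xi_i,\xi_j\rangle,\qquad A_{s,\lambda}=\hat T^{1+s}(\hat T+\lambda I)^{-2}. \tag{1}$$

Their Algorithm 1 recomputes $S$ for $B$ independent uniform relabellings. It rejects when the p-value $(1+\#\{b:S^{(b)}\ge S\})/(B+1)$ is at most $\alpha$. We call this the *level $s$ test*. Throughout, $B$ and $\alpha\in[1/(B+1),1)$ are fixed, and $\lambda=\lambda_N\in[0,1]$ is deterministic.

For $\lambda=0$ we have $A_{s,0}=\hat T^{s-1}$. At $s=1$ this gives a statistic that does not depend on the labels. However, when $K$ is invertible, $A_{1,\lambda}=I-2\lambda\hat T^{-1}+O(\lambda^2)$ as $\lambda\downarrow0$. We therefore define the level 1 test at $\lambda=0$ to be the permutation test that rejects for *small* values of
$$\sum_{i,j}[K^{-1}]_{ij}\langle\xi_i,\xi_j\rangle . \tag{2}$$
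This is the squared norm of the minimum norm interpolant of the pseudo-outcomes. It is also the level 0 statistic at $\lambda=0$. Without a ridge, levels 0 and 1 thus use the same statistic and opposite tails.

### 2.3 Related Work

Park et al. (2021) introduced a resampling test at level one. Jain and Luedtke (2026) prove consistency of doubly robust tests whose weighting operator converges to a bounded limit.

For marginal distributions, tests with a decreasing ridge were studied by Harchaoui et al. (2007) and Hagrass et al. (2024). The most recent analyses use concentration of the regularized empirical covariance. With $N$ samples for that covariance, Hagrass and Sriperumbudur (2026) require $\lambda\gtrsim(\log N)/N$. Li and Yuan (2026) require the maximal degrees of freedom to be below $N$ by a logarithmic factor. Our results extend down to $\lambda=0$, where this concentration fails.

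Kernel interpolation is inconsistent for regression with Sobolev kernels in fixed dimension (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). The first two papers bound the norm of the interpolant using bumps at the nearest neighbour scale. Our Lemma A.3 refines that construction by treating clusters of points jointly.

Belkin et al. (2018) and Arora et al. (2019) observed that norms such as (2) grow with label noise. The idea of comparing a local variance estimate with the total variance goes back at least to von Neumann (1941). We know of no earlier consistency theorem for the permutation test based on (2), and of no earlier account of the reversal below level one.

## 3 The Source of Power

We use the following assumptions.

**Assumption 1.** The kernel $k$ is measurable with $k(x,x)\le1$. The kernel $\ell$ is bounded, measurable and characteristic, and $\mathcal H_\ell$ is separable. The function $\bar\mu$ is bounded uniformly in $N$ and does not depend on the test data.

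**Assumption 2.** The distribution $R_X$ has a density on $[0,1]^d$ bounded away from zero and infinity. The kernel $k$ is continuous and translation invariant on $\mathbb R^d$, with $k(x,x)=1$. Its Fourier transform lies between two positive multiples of $(1+|\omega|^2)^{-m}$, where $m=\nu+d/2$ and $\nu>0$.

Assumption 1 is in force throughout. It allows $\bar\mu=0$, as well as bounded models trained on separate data. Assumption 2 covers the Matérn kernels, with $\nu=1/2$ giving the Laplace kernel. It makes the RKHS norm $\|\cdot\|_k$ equivalent to the Sobolev norm of $H^m(\mathbb R^d)$, and it makes $K$ almost surely invertible. We write
$$\kappa=\frac{d}{2m}=\frac d{2\nu+d}\in(0,1).$$

For a positive semidefinite matrix $A$ determined by $\mathbf X$, let $A^\circ$ be its off-diagonal part, and define
$$U(A)=\sum_{i\ne j}A_{ij}\langle\xi_i,\xi_j\rangle,\qquad a(A)=\sum_{i,j}A_{ij}\langle f_i,f_j\rangle,\qquad b(A)=\sum_iA_{ii}\|f_i\|^2 .$$
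Let $U^*(A)$ be $U(A)$ computed after one relabelling. Relabelling leaves each $\|\xi_i\|$ unchanged, so the test compares $U(A_{s,\lambda})$ with copies of $U^*(A_{s,\lambda})$.

**Lemma 3.1.** *With $C$ depending only on the bounds in Assumption 1,*
$$\mathbb E[U^*(A)^2\mid\mathbf X]\le C\|A^\circ\|_F^2,\qquad \mathbb E\big[\{U(A)-a(A)+b(A)\}^2\mid\mathbf X\big]\le C\|A\|_F\{\|A\|_F+a(A)\}.$$
*Consequently:*

*(i) if $b(A)+\|A\|_F=o_p(a(A))$, then $\mathbb P\{U(A)>U^*(A)\}\to1$;*

*(ii) if $a(A)+\|A\|_F=o_p(b(A))$, then $\mathbb P\{U(A)<U^*(A)\}\to1$.*

The term $a$ is the signal that the CMMD is designed to measure. The term $b$ arises because relabelling turns the signal into additional noise, which inflates the resampled statistics. For $A=A_{s,\lambda}$, case (i) gives power tending to one. In case (ii), the p-value equals one with probability tending to one.

## 4 Hypothesis Testing with a Vanishing Ridge

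The behaviour for very small ridges depends on the condition
$$d\ge2\quad\text{or}\quad\nu\le\tfrac12. \tag{3}$$
For $s\le1$, define the threshold
$$\lambda_s=N^{-1/(1-s+\kappa)} .$$
Table 1 summarizes the results.

**Table 1.** Limiting power under Assumption 2.

| Level | Ridge | Power against a fixed alternative |
|---|---|---|
| $s>1$ | any | tends to 1 |
| $s=1$ | any | always tends to 1 if and only if (3) holds |
| $s<1$ | $\lambda\gg\lambda_s$ | tends to 1 |
| $s<1$ | $\lambda\ll\lambda_s$, with (3) or $\lambda\gtrsim N^{-1/\kappa}$ | tends to 0 whenever $\mathrm{CMMD}_s<\infty$ |

### 4.1 Levels above One

The first result does not use Assumption 2.

**Theorem 4.1.** *If $\mathrm{Tr}\,A_{s,\lambda}=o_p(N)$, then the level $s$ test has power tending to one against every alternative with $\mathrm{CMMD}_2>0$. For $s>1$, the trace condition holds for every ridge sequence, including $\lambda=0$.*

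Under Assumption 2, $\mathcal H_k$ is dense in $L^2(R_X)$, so every alternative has $\mathrm{CMMD}_2>0$.

### 4.2 Levels below One

**Theorem 4.2.** *Suppose that Assumption 2 holds and $0\le s<1$.*

*(a) If $\lambda/\lambda_s\to\infty$, the power tends to one against every alternative.*

*(b) Let $\lambda/\lambda_s\to0$, and suppose that either (3) holds or $\liminf\lambda N^{1/\kappa}>0$. Then, against every alternative with $\mathrm{CMMD}_s<\infty$, the p-value equals one with probability tending to one.*

The threshold $\lambda_s$ is the ridge that gives the optimal $L^2$ estimation rate under the source condition $\mathrm{CMMD}_s<\infty$ (Fischer and Steinwart, 2020). Undersmoothing is commonly recommended for inference, but here even a slowly diverging undersmoothing factor reverses the test.

For example, $N^{-1/\kappa}\le 1/N=o(\lambda_0)$, so part (b) applies at level 0 with $\lambda=1/N$ for all $d$ and $\nu$. This is the ridge of a Gaussian process fit with unit noise variance. Ridges satisfying the condition $N\lambda^3\to\infty$ of Moskvichev et al. (2026) fall under part (a).

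### 4.3 Level One

**Theorem 4.3.** *Suppose that Assumption 2 holds and $s=1$.*

*(a) If (3) holds, then for every sequence $\lambda_N\in[0,1]$ the power tends to one against every alternative.*

*(b) If (3) fails, there is an alternative with constant $f$ such that, even with exact outcome models, the limit inferior of the power is less than one whenever $0\le\lambda_N\le N^{-4\nu-1}$.*

Taking $\lambda=0$ shows that the interpolation norm (2) gives a test consistent against all alternatives exactly when (3) holds. No smoothness or continuity of $f$ is needed.

The reason for the dichotomy is that tight clusters of covariates create large eigenvalues of $K^{-1}$. Under (3), no single eigenvalue carries a fixed share of the trace, and the noise averages out. Otherwise one cluster can decide the test. The borderline cases include the Laplace kernel on an interval and all kernels with $\nu\ge1$ in the plane. They fall on the consistent side.

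### 4.4 Separation Rates without a Ridge

Let $\mathcal F_\beta$ be the set of alternatives for which $f$ extends to a function in a fixed ball of $H^\beta(\mathbb R^d;\mathcal H_\ell)$.

**Theorem 4.4.** *Suppose that Assumption 2 holds, and take $s=1+\kappa/2$ and $\lambda=0$. For every $\beta>d/4$, the power tends to one uniformly over the alternatives in $\mathcal F_\beta$ with $\mathrm{CMMD}_1\ge\rho_N$, provided that*
$$\rho_N\Big/\Big(\frac{\sqrt{\log N}}{N}\Big)^{2\beta/(4\beta+d)}\to\infty .$$

The test does not depend on $\beta$. The exponent is that of Ingster (1993) and cannot be improved, as recalled at the end of Appendix B.

At this level the spectral weights decay like $j^{-1/2}$. Spitzner (2008) proposed such weights for tapered tests based on Fourier coefficients. Here they come from a power of the Gram matrix, with $R_X$ unknown. In the marginal problem, aggregation over ridges loses only an iterated logarithm (Hagrass and Sriperumbudur, 2026; Li and Yuan, 2026). Theorem 4.4 accepts a larger logarithmic factor in exchange for using a single statistic.

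### 4.5 Practical Guidance and Limitations

The quantity $\mathrm{Tr}\,A_{s,\lambda}/N$ depends only on the covariates, so it can be inspected without affecting validity. At levels below one, a large value warns of reversal.

The results also apply to paired data, where $Y_i$ and $Z_i$ are observed at the same $X_i$ and resampling swaps them independently. There the naive estimator with a common ridge has the form (1), with $\xi_i=\ell(\cdot,Y_i)-\ell(\cdot,Z_i)$. Lemma 3.1 holds by the same proof with independent signs. Hence Theorems 4.1, 4.2, 4.3(a) and 4.4 hold as well.

We do not treat unequal covariate distributions, the unpaired naive estimator, or ridges chosen by cross-validation. Only Theorem 4.1 covers the Gaussian kernel. For $s<1$ we leave open the boundary $\lambda\asymp\lambda_s$, and also ridges $\lambda\ll N^{-1/\kappa}$ when (3) fails.

## 5 Conclusion

The level of a CMMD test determines whether a ridge is needed. Above level one the ridge can be omitted, and a suitable level is then nearly minimax. Below level one, too little regularization puts the evidence in the wrong tail of the permutation distribution. Level one uses the correct tail, and for Matérn kernels it tolerates every ridge except when $d=1$ and $\nu>1/2$. The corresponding classification for Gaussian kernels and nonconstant propensities remains open.

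# Supplementary Material

Constants $c,C>0$ do not depend on $N$ and may change between lines. We write $Y_N\gtrsim_p y_N$ when $y_N/Y_N=O_p(1)$. A *bump of radius $r$* is a translate of $\chi(\cdot/r)$, where $\chi$ is smooth, supported in $\{|x|<1/2\}$, and satisfies $0\le\chi\le\chi(0)=1$. For $r\le2$, its squared RKHS norm is at most $Cr^{d-2m}=Cr^{-2\nu}$. We repeatedly use the identity
$$y^\top K^{-1}y=\min\{\|g\|_k^2:g(X_i)=y_i\text{ for all }i\}, \tag{4}$$
which applies coordinatewise to $\mathcal H_\ell$-valued data.

## A Preliminary Results

Assumption 2 holds throughout this appendix.

### A.1 Eigenvalues above the Interpolation Scale

Let $\hat\sigma_j\in(0,1]$ be the eigenvalues of $\hat T$, in decreasing order.

**Lemma A.1.**

*(a) For $u>0$, $\mathbb E\sum_j(\hat\sigma_j\wedge u)\le Cu^{1-\kappa}$.*

*(b) For $s\le1$ and $\lambda>0$, $\|A_{s,\lambda}\|_{op}\le\lambda^{s-1}$ and $\mathbb E\,\mathrm{Tr}\,A_{s,\lambda}\le C\lambda^{s-1-\kappa}$.*

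*(c) For a fixed alternative and $u=\max(\lambda,N^{-1/\kappa})$, $b(A_{s,\lambda})\gtrsim_p u^{s-1-\kappa}$.*

*Proof.* (a) The eigenvalues of $C_{XX}$ satisfy $\sigma_j\le Cj^{-1/\kappa}$, because the embedding $H^m\to L^2([0,1]^d)$ has singular values $O(j^{-m/d})$ (Edmunds and Triebel, 1996). Let $\Pi_r$ project onto the first $r$ eigenfunctions. The empirical covariance $\hat C_{XX}$ has the same nonzero eigenvalues as $\hat T$, so
$$\sum_j(\hat\sigma_j\wedge u)\le ru+\mathrm{Tr}\{\hat C_{XX}(I-\Pi_r)\}.$$
The right side has mean $ru+\sum_{j>r}\sigma_j$. For $u\le1$, take $r=\lceil u^{-\kappa}\rceil$. For $u>1$, use $\sum_j\hat\sigma_j=1$.

(b) This follows from (a) and the inequality $\sigma^{1+s}(\sigma+\lambda)^{-2}\le\lambda^{s-2}(\sigma\wedge\lambda)$.

(c) The matrix $F_u=\hat T(\hat T+uI)^{-1}$ satisfies
$$[F_u]_{ii}=\sup_{g\ne0}\frac{g(X_i)^2}{\sum_jg(X_j)^2+Nu\|g\|_k^2}. \tag{5}$$
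Insert a bump of radius $u^{1/(2m)}$ at $X_i$, and let $n_i$ count the covariates within that distance of $X_i$. This gives $[F_u]_{ii}\ge(n_i+CNu^\kappa)^{-1}$. Since $Nu^\kappa\ge1$, we have $\mathbb En_i\le CNu^\kappa$. The Cauchy–Schwarz and Markov inequalities give
$$b(F_u)\ge\frac{(\sum_i\|f_i\|)^2}{\sum_i(n_i+CNu^\kappa)}\gtrsim_p u^{-\kappa}.$$

For $0<\eta<1$,
$$\frac\sigma{\sigma+u}\le\mathbf 1\{\eta u\le\sigma\le u/\eta\}+\frac{\sigma\wedge\eta u}{u}+\frac{\eta\,\{\sigma\wedge (u/\eta)\}}u .$$
By (a), the last two terms contribute at most $C(\eta^{1-\kappa}+\eta^\kappa)u^{-\kappa}$ in expectation to $b(F_u)$. Fix any probability below one. We can then choose $\eta$ and $c$ so that, for large $N$, with at least that probability the spectral projection $\Pi$ of $\hat T$ onto $[\eta u,u/\eta]$ has $b(\Pi)\ge cu^{-\kappa}$. Finally, $A_{s,\lambda}\succeq c_\eta u^{s-1}\Pi$ because $\lambda\le u$. ∎

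### A.2 Clusters of Covariates

For a finite set $\mathcal S\subset\mathbb R^d$ with Gram matrix $K_{\mathcal S}$, put $V(\mathcal S)=\|K_{\mathcal S}^{-1}\|_{op}\ge1$. This quantity is translation invariant, and by interlacing it does not decrease when points are added. Fix $J=\lceil4\nu\rceil+2$. Let $Y_1,\dots,Y_J$ be independent and uniform in the unit ball, and define
$$V=V(\{0,Y_1,\dots,Y_J\}),\qquad M(t)=\mathbb E(V\wedge t),\qquad M_2(t)=\mathbb E(V\wedge t)^2 .$$
We will bound the inverse Gram matrix from both sides in terms of this one random variable.

**Lemma A.2.** *If (3) holds, then $\mathbb P(V>t)\le C/t$. If (3) fails, then for any fixed $\gamma\in(1/2,\nu\wedge1)$ and all $t\ge1$,*
$$ct^{1-1/(2\gamma)}\le M(t)\le Ct^{1-1/(2\nu)} .$$

*Proof.* We have $V(\mathcal S)\le\mathrm{Tr}\,K_{\mathcal S}^{-1}$, so for upper tail bounds it suffices to treat one diagonal entry $D$ of this inverse. Translate the corresponding point to the origin. The other points $y_1,\dots,y_J$ have a bounded joint density on $\{|y_j|<2\text{ for all }j\}$. At the cost of a factor $J!$, assume that $r_j=|y_j|$ is increasing in $j$.

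By (4), $D\le\|g\|_k^2$ for any $g$ with $g(0)=1$ and $g(y_j)=0$ for all $j$. A bump gives $D\le Cr_1^{-2\nu}$, and hence $\mathbb P(V>t)\le Ct^{-d/(2\nu)}$. This proves both upper bounds when $d=1$.

For $d\ge2$, take a fixed smooth cutoff times $\prod_j(1-\langle x,y_j\rangle/r_j^2)$. This gives $D\le C\prod_jr_j^{-2}$. When $d\ge3$ this has finite mean, and Markov's inequality applies.

For $d=2$, let $\theta$ be the angle between $y_1$ and $y_2$. The line through these two points is at distance
$$\frac{r_1r_2|\sin\theta|}{|y_1-y_2|}\ge \frac{r_1|\sin\theta|}2$$
from the origin. We may replace the first two factors by the affine function that vanishes on this line and equals one at the origin. Using the better of the two constructions gives
$$D\le Cr_1^{-2}\max(r_2,|\sin\theta|)^{-2}\prod_{j\ge3}r_j^{-2}\le Cr_1^{-2}w,\qquad w=|\sin\theta|^{-1/2}r_2^{-3/2}\prod_{j\ge3}r_j^{-2}.$$
In polar coordinates, integrating $\mathbf 1\{r_1^2<Cw/t\}$ against $r_1\,dr_1$ gives at most $Cw/t$. The remaining integral of $w$ is finite. Indeed, $|\sin\theta|^{-1/2}$ is integrable, and successive integration over $r_2\le r_3\le\dots\le r_J\le2$ has an integrand proportional to $r_j^{-1/2}$ at every step.

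For the lower bound, let $d=1$. The Fourier condition and the inequality $1-\cos z\le2|z|^{2\gamma}$ give $1-k(0,y)\le C|y|^{2\gamma}$. Therefore $V\ge c|Y_1|^{-2\gamma}$, and $M(t)\ge ct^{1-1/(2\gamma)}$ follows. ∎

Put $h=N^{-1/d}$, and rescale the Gram matrix as
$$G=h^{-2\nu}K=N^{1/\kappa}\hat T .$$

**Lemma A.3.** *There are variables $D_i\ge1$, determined by $\mathbf X$, such that $G^{-1}\preceq C\,\mathrm{diag}(D_i)$ and*
$$\mathbb E[\varphi(D_i)\mid X_i]\le C\,\mathbb E\varphi(V)$$
*for every nondecreasing $\varphi\ge0$ satisfying $\varphi(zx)\le z^2\varphi(x)$ for all $z\ge1$. The constants do not depend on $\varphi$.*

*Proof.* Let $r_i$ be the smaller of $h$ and the distance from $X_i$ to its $(J+1)$st nearest neighbour. Set
$$\mathcal S_i=\{(X_j-X_i)/r_i:|X_j-X_i|<r_i\},\qquad D_i=(h/r_i)^{2\nu}V(\mathcal S_i).$$
No point lies in more than $J+1$ of the open balls $B(X_i,r_i/2)$. To see this, take the largest ball containing the point, with index $i$. The centres of all balls containing the point lie in $B(X_i,r_i)$, which holds at most $J+1$ covariates.

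Bounded overlap and scaling give, for every integer $q\ge0$,
$$\Big\|\sum_i(\chi g_i)\Big(\frac{\cdot-X_i}{r_i}\Big)\Big\|_{H^q}^2\le C_q\sum_ir_i^{d-2q}\|g_i\|_{H^q}^2 .$$
The function on the left is linear in $(g_i)$, so complex interpolation extends the inequality to $q=m$.

Given $y\in\mathbb R^N$, let $g_i$ be the minimum norm function that equals $y_i$ at $0$ and vanishes on the rest of $\mathcal S_i$. Then $\|g_i\|_k^2\le y_i^2V(\mathcal S_i)$, and the sum above interpolates $y$. By (4),
$$y^\top K^{-1}y\le C\sum_ir_i^{-2\nu}V(\mathcal S_i)y_i^2,$$
which is the matrix bound.

Now condition on $X_i$. On $\{r_i=h\}$, there are at most $J$ rescaled neighbours, and they have a bounded joint density because $Nh^d=1$. By monotonicity of $V(\cdot)$, this event contributes at most $C\,\mathbb E\varphi(V)$. On $\{r_i<h\}$, the joint density of $z=r_i/h$ and the $J$ rescaled neighbours is at most $Cz^{d(J+1)-1}$. This event contributes at most
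$$C\,\mathbb E\varphi(V)\int_0^1z^{-4\nu+d(J+1)-1}\,dz,$$
and the integral is finite by the choice of $J$. ∎

For the matching lower bound, let $q=\lceil m\rceil$. Choose a unisolvent set in $(2,3)^d$ for the polynomials of degree less than $q$. Surround its points by small disjoint balls in $(2,3)^d$, so that polynomial interpolation at one point from each ball is uniformly bounded.

Tile the cube, apart from a boundary strip of width $O(h)$, by cells $I=x_I+h(-5,5)^d$. Call a cell *good* if, in the coordinates $(x-x_I)/h$, its covariates consist of exactly:

- one *anchor* in each of the chosen balls;
- a *cluster* $z+\{0,y_1,\dots,y_J\}$ with $|z|<1$ and all $|y_j|<1$.

A good cell contains a fixed number $n_0$ of covariates. Let $V_I$ be the value of $V(\cdot)$ on its rescaled cluster.

**Lemma A.4.** *The following hold for large $N$.*

*(a) For bounded measurable $\varphi\ge0$, the variables $Z_I=\varphi(V_I)\mathbf 1\{I\text{ good}\}$ satisfy, uniformly in $\varphi$,*
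$$\mathbb EZ_I\asymp\mathbb E\varphi(V),\qquad \mathbb E[Z_IZ_{I'}]\le(1+C/N)\,\mathbb EZ_I\,\mathbb EZ_{I'}\quad(I\ne I').$$

*(b) For each good cell, there is a unit vector $v$ supported on its covariates with $v^\top Gv\le C/V_I$. The indicator vector $\mathbf 1_I$ of these covariates satisfies $\mathbf 1_I^\top G^{-1}\mathbf 1_I\le C$.*

*Proof.* (a) Let $p_I=R_X(I)\asymp1/N$. Then
$$\mathbb EZ_I=\binom N{n_0}(1-p_I)^{N-n_0}w_I,$$
where $w_I$ is the integral of $\varphi(V_I)$ over good configurations with respect to $R_X^{\otimes n_0}$. The density bounds and a change of variables give $w_I\asymp N^{-n_0}\mathbb E\varphi(V)$. Likewise,
$$\mathbb E[Z_IZ_{I'}]=\binom N{n_0}\binom{N-n_0}{n_0}(1-p_I-p_{I'})^{N-2n_0}w_Iw_{I'}.$$
Both claims follow, using $1-p_I-p_{I'}\le(1-p_I)(1-p_{I'})$.

(b) Work in the rescaled coordinates. A unit eigenvector $e$ for the smallest eigenvalue of the cluster's Gram matrix defines a functional $\Lambda g=\sum_je_jg(z_j)$ with $|\Lambda g|\le V_I^{-1/2}\|g\|_k$. Multiplying by a cutoff shows that also $|\Lambda g|\le CV_I^{-1/2}\|g\|_{C^q([-5,5]^d)}$.

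Let $\Pi g$ be the polynomial interpolant of $g$ at the anchors, and put $\Lambda'g=\Lambda(g-\Pi g)$. This is a combination of point evaluations in the cell. Its coefficient vector extends $e$, and so has length at least one. It annihilates polynomials of degree less than $q$. Its norm is at most $CV_I^{-1/2}$ on both $H^m$ and $C^q([-5,5]^d)$.

Write $|g|_m^2=\int|\omega|^{2m}|\hat g(\omega)|^2d\omega$, and split $g$ at frequency $|\omega|=1$. The high frequency part has $H^m$ norm at most $C|g|_m$. By Cauchy–Schwarz, the derivatives of order $q$ of the low frequency part are bounded by $C|g|_m$. After its Taylor polynomial of degree $q-1$ is subtracted, its $C^q([-5,5]^d)$ norm obeys the same bound. Hence
$$|\Lambda'g|^2\le C|g|_m^2/V_I.$$
For $g=g_0(x_I+h\,\cdot)$, we have $|g|_m^2=h^{2\nu}|g_0|_m^2\le Ch^{2\nu}\|g_0\|_k^2$. Taking the supremum over $\|g_0\|_k\le1$ and normalizing the coefficient vector gives $v^\top Kv\le Ch^{2\nu}/V_I$.

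For the last claim, apply (4) to a rescaled smooth cutoff that equals one on $[-3,3]^d$ and is supported in $(-5,5)^d$. ∎

### A.3 The Resolvent below the Interpolation Scale

Define
$$L=(\lambda N^{1/\kappa})^{-1}\in(0,\infty],\qquad\Gamma=(G+L^{-1}\mathrm{Id})^{-1}.$$
Lemma A.3 and the order-reversing property of matrix inversion give
$$\Gamma\preceq C\,\mathrm{diag}(D_i\wedge L). \tag{6}$$
For a good cell, Lemma A.4(b) and Jensen's inequality give
$$\sum_{i:X_i\in I}\Gamma_{ii}\ge v^\top\Gamma v\ge(v^\top Gv+L^{-1})^{-1}\ge c\,(V_I\wedge L). \tag{7}$$

**Proposition A.5.** *Suppose that (3) holds and $\liminf L>0$. Put $t=L\wedge N$ and $\tilde N=NM(t)$. Then $\max_iD_i=O_p(N)$, and for every fixed alternative*
$$\|\Gamma\|_F=o_p(\tilde N),\qquad a(\Gamma)=o_p(\tilde N),\qquad b(\Gamma)\gtrsim_p\tilde N .$$
*If $L\to\infty$, then also $L^{-1}\mathrm{Tr}\,\Gamma^2=o_p(\tilde N)$.*

*Proof.* Lemma A.2 gives $M_2(x)\le Cx$. Moreover,
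$$M_2(x)=o(xM(x))\quad\text{as }x\to\infty. \tag{8}$$
If $\mathbb EV=\infty$, this holds because $M(x)\to\infty$. If $\mathbb EV<\infty$, then $M_2(x)/x\to0$ by dominated convergence. Since $M(t)$ is bounded away from zero, considering subsequences on which $t$ is bounded or divergent gives
$$NM_2(t)=o(\tilde N^2). \tag{9}$$

*The Frobenius norm.* Lemma A.3 with $\varphi(y)=(y\wedge x)^2$ gives $\mathbb P(D_i>x)\le C/x$. Thus $\max_iD_i=O_p(N)$. By (6),
$$\Gamma\preceq\Xi\,\mathrm{diag}(D_i\wedge t),\qquad\Xi=C\max(1,\max_iD_i/N)=O_p(1). \tag{10}$$
Monotonicity of eigenvalues now gives $\mathrm{Tr}\,\Gamma^2=O_p(NM_2(t))$. The claims about $\|\Gamma\|_F$ and $L^{-1}\mathrm{Tr}\,\Gamma^2$ follow from (9) and (8) respectively.

*The term $a(\Gamma)$.* For measurable $\psi\ge0$, Lemma A.3 gives
$$\mathbb E\sum_i(D_i\wedge t)\psi(X_i)\le C\tilde N\int\psi\,dR_X. \tag{11}$$
Choose a finite sum $g$ of smooth compactly supported functions times vectors of $\mathcal H_\ell$, with $\int\|f-g\|^2dR_X\le\eta$. Using $\Gamma\preceq G^{-1}$ together with (4) and (10), we get
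$$a(\Gamma)\le2h^{2\nu}\|g\|_k^2+2\,\Xi\sum_i(D_i\wedge t)\|f_i-g(X_i)\|^2 .$$
The first term tends to zero, and the sum has mean at most $C\eta\tilde N$. Since $\eta$ is arbitrary, $a(\Gamma)=o_p(\tilde N)$.

*The term $b(\Gamma)$.* Let $\psi\ge0$ be continuous and not identically zero. Put $Z_I=(V_I\wedge t)\mathbf 1\{I\text{ good}\}$. By (7),
$$\sum_i\Gamma_{ii}\psi(X_i)\ge c\sum_IZ_I\inf_I\psi .$$
By Lemma A.4(a), the last sum has mean at least $c\tilde N(\int\psi\,dR_X-o(1))$. Its variance is $O(NM_2(t)+\tilde N^2/N)=o(\tilde N^2)$. Hence, with probability tending to one,
$$\sum_i\Gamma_{ii}\psi(X_i)\ge c\tilde N\int\psi\,dR_X,$$
where $c$ does not depend on $\psi$.

Now choose $\psi$ within $\eta$ of $\|f\|^2$ in $L^1(R_X)$. By (10) and (11), replacing $\psi$ by $\|f\|^2$ changes the left side by at most $\Xi$ times a variable with mean at most $C\eta\tilde N$. Taking $\eta$ small proves $b(\Gamma)\gtrsim_p\tilde N$. ∎

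## B Proofs

**Proof of Lemma 3.1.** For a uniform balanced sign vector, $\mathbb E\varepsilon_1\varepsilon_2=-1/(N-1)$ and $\mathbb E\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4=3/\{(N-1)(N-3)\}$. Expanding squares and applying Cauchy–Schwarz gives, for fixed vectors $u_i$ and symmetric coefficients $c_{ij}$,
$$\mathbb E\Big\|\sum_i\varepsilon_iu_i\Big\|^2\le2\sum_i\|u_i\|^2,\qquad\mathbb E\Big(\sum_{i\ne j}c_{ij}\varepsilon_i\varepsilon_j\Big)^2\le C\sum_{i\ne j}c_{ij}^2. \tag{12}$$
Applying the second inequality to the new labels, conditionally on the data, gives the bound for $U^*(A)$.

For $U(A)$, write $\xi_i=f_i+\varepsilon_iu_i+e_i$ with $u_i=\mu_{Y|X_i}+\mu_{Z|X_i}-2\bar\mu(X_i)$. Given $(\mathbf X,\varepsilon)$, the $e_i$ are independent, centred and bounded. Then
$$\begin{aligned}U(A)-a(A)+b(A)={}&2\sum_i\langle\varepsilon_iu_i+e_i,(A^\circ f)_i\rangle+\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j\langle u_i,u_j\rangle\\&+2\sum_i\Big\langle e_i,\sum_{j\ne i}A_{ij}\varepsilon_ju_j\Big\rangle+\sum_{i\ne j}A_{ij}\langle e_i,e_j\rangle .\end{aligned}$$
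By (12) and independence, each of the last three terms has conditional second moment at most $C\|A\|_F^2$. The first has conditional second moment at most
$$C\sum_i\|(A^\circ f)_i\|^2\le C\|A\|_{op}\,a(A)+C\|A\|_F^2.$$
Statements (i) and (ii) follow from Chebyshev's inequality given $\mathbf X$. ∎

**Proof of Theorem 4.1.** Write $A=A_{s,\lambda}$. Since $\lambda\le1$ and $\hat T\preceq \mathrm{Id}$, we have $A\succeq\hat T^{1+s}/4$. Jensen's inequality gives
$$a(A)\ge \frac{a(\hat T)^{1+s}}{4\,(\sum_i\|f_i\|^2)^{s}} .$$
The V-statistic $a(\hat T)/N$ converges in probability to $\mathrm{CMMD}_2^2>0$, so $a(A)\gtrsim_pN$. Also $b(A)+\|A\|_F\le C\,\mathrm{Tr}A=o_p(N)$. Thus Lemma 3.1(i) applies.

If $s>1$, put $r=\min(s-1,1)$. Since $\sum_j\hat\sigma_j\le1$, we get $\mathrm{Tr}A\le\sum_j\hat\sigma_j^{\,r}\le N^{1-r}=o(N)$. ∎

**Proof of Theorem 4.2.** Part (a) follows from Lemma A.1(b) and Theorem 4.1, because $\lambda_s^{s-1-\kappa}=N$.

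For (b), write $A=A_{s,\lambda}$. We verify the hypothesis of Lemma 3.1(ii). For $u>0$,
$$\frac uN\,a\big((\hat T+u\,\mathrm{Id})^{-1}\big)=\min_g\Big\{\frac1N\sum_i\|f_i-g(X_i)\|^2+u\|g\|_k^2\Big\}.$$
The expectation of this minimum is at most the minimum of the expectation, which is $u\langle f,(T+u)^{-1}f\rangle$. Divide by $u$. Then integrate against $u^{s-1}du$ if $s>0$, or let $u\downarrow0$ if $s=0$. This yields
$$\mathbb E\,a(A)\le\mathbb E\,a(\hat T^{s-1})\le N\,\mathrm{CMMD}_s^2.$$
Since $\max(\lambda,N^{-1/\kappa})=o(\lambda_s)$, Lemma A.1(c) gives $N=o_p(b(A))$. Therefore $a(A)=o_p(b(A))$.

It remains to show that $\|A\|_F=o_p(b(A))$. Passing to subsequences, we may assume that $L$ is bounded or that $L\to\infty$. In the latter case the hypotheses imply (3).

*Case 1: $L$ is bounded.* Lemma A.1 gives $b(A)\gtrsim_p\lambda^{s-1-\kappa}$ and $\|A\|_F^2\le\|A\|_{op}\mathrm{Tr}A=O_p(\lambda^{2s-2-\kappa})$. Hence $\|A\|_F/b(A)=O_p(\lambda^{\kappa/2})=o_p(1)$.

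*Case 2: $L\to\infty$ and $s>0$.* Put $A'=N^{-(1-s)/\kappa}A=G^{1+s}\Gamma^2$. Lemma A.1(c) gives $b(A')\gtrsim_pN$. By Lemma A.3 and operator monotonicity of $x\mapsto x^{1-s}$,
$$A'\preceq G^{-(1-s)}\preceq C\,\mathrm{diag}(D_i^{1-s}).$$
Lemmas A.2 and A.3 give $\mathbb ED_i^{1-s}\le C$. Hence
$$\|A'\|_F^2\le C\max_iD_i^{1-s}\sum_iD_i^{1-s}=O_p(N^{2-s})=o_p(N^2).$$

*Case 3: $L\to\infty$ and $s=0$.* Now $A'=N^{-1/\kappa}A=\Gamma-L^{-1}\Gamma^2$. Proposition A.5 gives $\|A'\|_F\le\|\Gamma\|_F=o_p(\tilde N)$ and
$$b(A')\ge b(\Gamma)-CL^{-1}\mathrm{Tr}\,\Gamma^2\gtrsim_p\tilde N .\qquad∎$$

**Proof of Theorem 4.3.** Put $\Omega=2\Gamma-L^{-1}\Gamma^2$, so that $\Gamma\preceq\Omega\preceq2\Gamma$. For $\lambda>0$ we have $A_{1,\lambda}=\mathrm{Id}-L^{-1}\Omega$. For $\lambda=0$ we have $\Omega=2G^{-1}$. In both cases the test rejects for small values of $U(\Omega)$.

(a) Along subsequences with $L\to0$, Lemma A.1(b) gives $\mathbb E\,\mathrm{Tr}A_{1,\lambda}\le CNL^\kappa=o(N)$, and Theorem 4.1 applies. Along subsequences with $L$ bounded away from zero, Proposition A.5 gives $a(\Omega)+\|\Omega\|_F=o_p(b(\Omega))$. By Lemma 3.1(ii), $U(\Omega)$ then lies below all $B$ copies with probability tending to one.

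(b) Here $d=1$, $\nu>1/2$ and $L\ge N^{2\nu}$.

*Step 1: choice of sample sizes.* We use the device of Pólya peaks. With $\gamma$ as in Lemma A.2, fix
$$0<\theta_0<1-\frac1{2\gamma},\qquad 1-\frac1{2\nu}<\theta_1<1.$$
The function $\phi(x)=\max(x^{\theta_0},x^{\theta_1})$ is submultiplicative. For $r\ge1$, let $t=t(r)$ maximize $M(t)/\phi(t/r)$ over $[1,\infty)$. A maximizer exists by Lemma A.2.

The maximum is at least $M(r)\ge cr^{1-1/(2\gamma)}$ and at most $t\,r^{\theta_0}$. So $t\to\infty$ as $r\to\infty$. Maximality and submultiplicativity give
$$M(xt)\le\phi(x)M(t)\quad\text{whenever }xt\ge1. \tag{13}$$
Taking $x=1/2$ shows that
$$(t/2)\,\mathbb P(V>t/2)\ge M(t)-M(t/2)\ge cM(t).$$
Let $N$ be an even integer nearest to $t/M(t)$. Then $N\,\mathbb P(V>t/2)\ge c$. Lemma A.2 also gives $N\ge ct^{1/(2\nu)}$, so $N\to\infty$ and $L\ge ct$. We work along these sample sizes.

*Step 2: one cluster carries a fixed share of the trace.* By Lemma A.4(a) and the second moment method, with probability at least some $c_1>0$ there is a good cell $I$ with $V_I>t/2$. For this cell, Lemma A.4(b) and (7) give
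$$\sum_{i\ne j:\ X_i,X_j\in I}\Omega_{ij}=\mathbf 1_I^\top\Omega\mathbf 1_I-\sum_{i:X_i\in I}\Omega_{ii}\le C-ct .$$
The cell contains only $n_0$ covariates, so $\varsigma:=\|\Omega^\circ\|_F\ge ct$ for large $t$.

On the other hand, $\mathrm{Tr}\,\Omega\le C\sum_iD_i$. For $x\ge1$, Lemma A.3 and (13) give
$$\mathbb P\Big(\sum_iD_i>xt\Big)\le\frac{\mathbb E\sum_i(D_i\wedge xt)}{xt}\le\frac{CNM(xt)}{xt}\le Cx^{\theta_1-1}.$$
Choose $x$ so that this is at most $c_1/2$. We obtain an event $\mathcal E$, determined by $\mathbf X$ and of probability at least $c_1/2$, on which $\mathrm{Tr}\,\Omega\le C_1\varsigma$.

*Step 3: the alternative.* Take two outcomes $y_+\ne y_-$ and a number $\delta\in(0,1/2]$. Let $Y$ and $Z$ take only these values, independently of $X$, with
$$\mathbb P(Y=y_+)=\mathbb P(Z=y_-)=(1+\delta)/2.$$
With exact outcome models, $\xi_i=\zeta_i\{\ell(\cdot,y_+)-\ell(\cdot,y_-)\}$. Here the $\zeta_i$ are independent signs with mean $\delta$, and they are independent of $(\mathbf X,\varepsilon)$. Dropping a common positive factor, we have $U(\Omega)=\sum_{i\ne j}\Omega_{ij}\zeta_i\zeta_j$.

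Condition on covariates in $\mathcal E$. The mean of $U(\Omega)$ is
$$\delta^2(\mathbf 1^\top\Omega\mathbf 1-\mathrm{Tr}\,\Omega)\ge-C_1\delta^2\varsigma,$$
and its variance is at least $2(1-\delta^2)^2\varsigma^2\ge\varsigma^2$. For polynomials of degree two in independent signs with mean in $[0,1/2]$, the $L^4$ norm is at most an absolute constant times the $L^2$ norm (O'Donnell, 2014, Chapter 10). By Hölder's inequality, the positive part of the centred statistic therefore has mean comparable to the standard deviation. The Paley–Zygmund inequality then gives an absolute $c_2>0$ such that $U(\Omega)$ exceeds its mean by $2c_2\varsigma$ with probability at least $c_2$. Fix $\delta$ with $C_1\delta^2\le c_2$. Then
$$\mathbb P\{U(\Omega)\ge c_2\varsigma\mid\mathbf X\}\ge c_2.$$

Given all the data, $U^*(\Omega)$ has variance at most $C\varsigma^2$ by (12). Its mean is
$$-\frac1{N-1}\sum_{i\ne j}\Omega_{ij}\zeta_i\zeta_j\varepsilon_i\varepsilon_j .$$
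By (12) again, this mean is at most $c_2\varsigma/2$ except with conditional probability $O(N^{-2})$. When it is, Cantelli's inequality gives $U^*(\Omega)<c_2\varsigma$ with probability at least some $c_3>0$.

Thus, for large $N$ in our sequence, all $B$ copies lie below $U(\Omega)$ with probability at least $c_1c_2c_3^B/4$. On this event the p-value equals one. ∎

**Proof of Theorem 4.4.** Here $A=\hat T^{\kappa/2}$. Take any sequence of alternatives in $\mathcal F_\beta$ with $\rho:=\|f\|_{L^2(R_X)}\ge\rho_N$. It suffices to verify the hypothesis of Lemma 3.1(i) along this sequence.

*The Frobenius norm.* We have $\sigma^\kappa=\kappa(1-\kappa)\int_0^\infty(\sigma\wedge u)u^{\kappa-2}du$. By Lemma A.1(a),
$$\mathbb E\|A\|_F^2\le C\int_0^\infty\min(Nu,u^{1-\kappa},1)\,u^{\kappa-2}du\le C\log N .$$

*The term $a(A)$.* For each $\eta\in(0,1)$ there is $g$ with
$$\|f-g\|_{L^2(R_X)}\le\eta\rho,\qquad \|g\|_k\le C_\eta\rho^{1-m/\beta}.$$
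If $\beta<m$, truncate the Fourier transform of $f$ at radius $(C/(\eta\rho))^{1/\beta}$. If $\beta\ge m$, take $g=f$ on the cube and use the Sobolev interpolation inequality there.

Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ denote the empirical inner product and norm. Since $f$ is bounded and $N\rho^2\to\infty$, we have $\|f\|_N/\rho\to1$ in probability. By Markov's inequality, $\|f-g\|_N\le\rho/4$ with probability at least $1-16\eta^2$. So, with probability at least $1-16\eta^2-o(1)$, we have $\langle f,g\rangle_N\ge\rho^2/2$ and $\|g\|_N\le2\rho$. On this event, Hölder's inequality and (4) give
$$\langle g,A^{-1}g\rangle_N\le\|g\|_N^{2-\kappa}\|g\|_k^\kappa\le C_\eta\rho^{2-d/(2\beta)}.$$
By Cauchy–Schwarz, $a(A)\ge N\langle f,g\rangle_N^2/\langle g,A^{-1}g\rangle_N$. Therefore
$$a(A)\gtrsim_pN\rho^{2+d/(2\beta)}.$$
By hypothesis this dominates $\sqrt{\log N}$, so $\|A\|_F=o_p(a(A))$.

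*The term $b(A)$.* The fill distance $r$ of the covariates in the cube satisfies $r^d=O_p(N^{-1}\log N)$, by a union bound over a grid. For $r$ below a fixed constant, the sampling inequality of Arcangéli et al. (2007, Theorem 4.1) gives, for all $g\in H^m$,
$$\|g\|_{L^2([0,1]^d)}^2\le C\Big\{r^d\sum_ig(X_i)^2+r^{2m}\|g\|_k^2\Big\}.$$
The Gagliardo–Nirenberg inequality on the cube gives $\|g\|_\infty^2\le Cu^{-\kappa}(\|g\|_{L^2}^2+u\|g\|_k^2)$ for all $u>0$. Substitute both inequalities in (5) when $u\ge N^{-1/\kappa}$, and use $[F_u]_{ii}\le1$ otherwise. Uniformly in $i$ and $u$,
$$[F_u]_{ii}\le O_p\big((\log N)^{1/\kappa}\big)\min(1,u^{-\kappa}/N).$$
Since $A=c\int_0^\infty u^{\kappa/2-1}F_u\,du$, it follows that $\max_iA_{ii}=O_p(N^{-1/2}(\log N)^{1/\kappa})$. Therefore
$$\frac{b(A)}{a(A)}=O_p\big(N^{-1/2}\rho^{-d/(2\beta)}(\log N)^{1/\kappa}\big)=O_p\big(N^{d/(4\beta+d)-1/2}(\log N)^{1/\kappa}\big).$$
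This tends to zero because $\beta>d/4$. ∎

**Optimality of the exponent.** We recall Ingster's argument in the present setting. Take $R_X$ uniform and use the binary outcomes of Step 3 above. Replace $\delta$ by a sum $\delta(x)$ of $j^d$ disjoint bumps of radius $1/j$ and height $cj^{-\beta}$, with independent random signs. For small $c$, these alternatives lie in $\mathcal F_\beta$ and have $\mathrm{CMMD}_1\asymp j^{-\beta}$.

Let $\delta'$ be an independent copy of $\delta$. The likelihood ratio of the mixture against $\delta=0$ has second moment
$$\mathbb E\Big(1+\int\delta\delta'\Big)^N\le\exp(CN^2j^{-4\beta-d}).$$
This tends to one when $j^{-\beta}=o(N^{-2\beta/(4\beta+d)})$. At such separations, no test with Type I error at most $\alpha$ has worst-case power above $\alpha+o(1)$.
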